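# Minimax Detection of Gaussian Subtypes in Functional Data with Value-Dependent Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patients in electronic health records (EHR) tend to be measured when they are unwell, and this alone can make a homogeneous population look clustered. We test a single Gaussian process against a mixture of $K$ such processes with a common covariance. Each visit opportunity is recorded with a probability that is an unknown measurable function of time and the current value, and that may vanish. We prove that the minimax separation between the subtype means, with $n$ subjects and error level $\varepsilon$, is of order $(\log(1/\varepsilon)/n)^{1/(4K)}$. Observing the entire curves would not improve this rate, and two opportunities per subject suffice. We assume Lipschitz means and covariance, subtype weights and an average recording rate bounded below, and a regular opportunity process independent of the curves. Any noise added after the recording decision must have known variance. On a given set of time pairs, the within-subtype correlation must stay away from zero and below the reliability of the assay. The test uses the constants in these assumptions. At a logarithmic cost, it also controls the selective errors after any permutation-equivariant two-cluster algorithm, outside a set of partitions of prescribed small probability.

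## 1 Introduction

Clustering longitudinal records is a common way to propose disease subtypes, but an algorithm returns groups whether or not subtypes exist. Zhu, Gai and Zhang (2024) brought selective inference to this problem. Their null hypothesis is that all subjects come from one Gaussian process, and their test adjusts for the analyst's selection of two clusters. Their theory takes the visit times to be uniform and independent of the trajectories, and uses a limit with infinitely many visits per subject. They leave more general visit times, finite-sample guarantees and more than two clusters as open problems.

EHR data undergo an earlier selection as well: a value enters the record because something prompted the measurement. If abnormal values prompt measurements, the recorded values of a homogeneous population can be skewed or multimodal. Adjusting for the clustering step does not remove this effect.

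We ask whether subtypes can be distinguished from such artifacts without a model for how the current value drives the visits, and at what cost. Under the assumptions of Section 2, they can, and the minimax separation grows by at most a constant factor. We call our procedure the *PAir-Correlation Test* (PACT).

### 1.1 Application: Phenotyping with Symptom-Driven Measurements

Zhu, Gai and Zhang (2024) cluster creatinine trajectories of patients with acute kidney injury. One expects creatinine to be measured more often when kidney function is poor. The analyst does not know this relationship and does not see the measurements that were never taken. An excess of high readings could therefore reflect either a severe subtype or more frequent testing at high values.

The two explanations can produce exactly the same distribution of single readings (Proposition 4.4). Our test separates them by comparing two readings from the same patient with two readings from different patients.

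### 1.2 Main Contributions

All positive results are under Assumptions 1 and 2.

1. We construct a test with finite-sample error bounds that detects $K$ subtypes at separation of order $(\log(1/\varepsilon)/n)^{1/(4K)}$ (Theorem 4.1). The recording probability needs no smoothness, monotonicity or pointwise positivity.
2. We prove a matching lower bound, which holds even when the latent curves are revealed (Theorem 4.2).
3. We deduce selective error bounds after clustering (Theorem 4.3).
4. We show that subtypes can be exactly mimicked if there is only one visit, or if recording may depend jointly on the current and the previously recorded value (Proposition 4.4).

The upper bound rests on two ideas. First, on the regression line of one visit on another, the log pair correlation isolates the cumulants of the subtype means. This gives a statistic with a known sign, which can be summed over time without cancellation. Second, the matrix needed to remove the nuisance functions involves only pairs from different subjects. It can therefore be estimated on time cells that contain only $O(1)$ pairs from the same subject. This is why Lipschitz smoothness suffices.

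### 1.3 Related work

**Selective Inference.** Gao, Bien and Witten (2024) developed conditional tests after clustering. Yun and Barber (2023) and Chen and Gao (2026) allow unknown variance and covariance, and Dharamshi, Zou and Witten (2026) use external randomization. These works concern fully observed vectors. The closest work on functional data is Zhu, Gai and Zhang (2024).

**Informative Visits.** Inverse intensity weighting assumes that the observed history explains the visits (Lin, Scharfstein and Rosenheck, 2004; Sang, Kong and Yang, 2022). Joint models allow latent dependence of a specified form (Diggle, Menezes and Su, 2010; Yang, Shi and Mukherjee, 2026).

**Self-Censoring.** Our recording mechanism is a continuous-time form of self-censoring (Brown, 1990). Li et al. (2023), building on d'Haultfœuille (2010), identify the full-data law under positivity and completeness. Bhattacharyya et al. (2025) learn a single Gaussian when the censoring sets are known. Miao, Ding and Geng (2016) and Sportisse et al. (2021) treat mixtures under parametric mechanisms. We know of no earlier detection rate for mixtures under an unrestricted mechanism of this kind.

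**Mixtures and Borrowed Tools.** The exponent $1/(4K)$ is known from estimating fully observed univariate mixtures with unknown variance (Wu and Yang, 2020). Our moment inequality and lower bound use the quadrature arguments of that paper and of Lindsay (1989). Similar moment matching appears for two branches of longitudinal data in arXiv:2612.47037. Invariance of pair correlations under independent thinning is classical (Baddeley, Møller and Waagepetersen, 2000). Our moment equations come from the exponential classification loss (Friedman, Hastie and Tibshirani, 2000). Estimating nuisance quantities on separate folds follows Newey and Robins (2018).

### 1.4 Notation and Preliminaries

Let $\mathcal P_j$ be the polynomials in $z=(x,y)\in\mathbb R^2$ of degree at most $j$, and let $P^{(j)}$ be the homogeneous part of degree $j$ of $P$. We write $\kappa_j(X)$ for the $j$th cumulant of $X$. The factorial moment densities $a_k$ of a finite random set $\Omega$ are defined by $\mathbb E\sum F(t_1,\dots,t_k)=\int Fa_k$, where the sum is over ordered tuples of distinct points of $\Omega$.

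Positive constants $c,C$, including those in $O(\cdot)$, depend only on $(K,L,\tau,\mathcal D)$ from Section 2. They may change from line to line.

### 1.5 Paper Organization

Section 2 states the problem, Section 3 constructs the test, and Section 4 gives its guarantees. Section 5 discusses limitations. The proofs are in Appendices A and B.

## 2 Problem Formulation

### 2.1 Model Setup

We consider one feature on $[0,1]$ and fix $K\ge2$.

**Assumption 1 (Observations).** Subjects $i=1,\dots,n$ are i.i.d. Subject $i$ has a label $g_i$ with $\mathbb P(g_i=k)=\pi_k$ for $k\le K$, a centered Gaussian process $Z_i$ with covariance $R$, and a finite random set $\Omega_i\subset[0,1]$ of visit opportunities. At $t\in\Omega_i$,
$$V_i(t)=\mu_{g_i}(t)+Z_i(t)+\sigma e_i(t),\qquad W_i(t)=V_i(t)+\tau\xi_i(t),$$
where $e_i(t)$ and $\xi_i(t)$ are standard normal and drawn afresh at each opportunity. The label, process, opportunities and noises are independent. Given all of them, each opportunity is recorded independently with probability $p(t,V_i(t))$, where $p$ is measurable. We observe only the pairs $(t,W_i(t))$ at recorded opportunities.

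The quantities $\pi_k,\mu_k,R,\sigma,p$ and the law of $\Omega_i$ are unknown. The assay variance $\tau^2\ge0$ is known. There are two main special cases.

- If $\tau=0$, recording depends on the noisy value, and the whole noise variance is unknown.
- If $\sigma=0$, recording depends on the latent curve. Mixed Poisson opportunities then give visits whose intensity is an independent frailty times a bounded unknown function of time and the current state.

Put $v(t)=R(t,t)+\sigma^2$ and $r(s,t)=R(s,t)/\sqrt{v(s)v(t)}$. Fix a finite union $\mathcal D\subset[0,1]^2$ of closed dyadic squares whose two coordinate projections together cover $[0,1]$. The test uses the time pairs in $\mathcal D$.

**Assumption 2 (Regularity).** For a known constant $L$:

1. $\pi_k\ge1/L$ and $\sigma^2\le L$. The functions $\mu_k$ and $R$ are bounded by $L$ and $L$-Lipschitz.
2. $\Omega_i$ has factorial moment densities $a_1,\dots,a_4\le L$. On $\mathcal D$, $a_2(s,t)=a_1(s)a_1(t)e^{b(s,t)}$, where $b$ is bounded by $L$ and $L$-Lipschitz.
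3. $a_1(t)\,\mathbb E\,p(t,V_i(t))\ge1/L$ for all $t$.
4. On $\mathcal D$, with $v_*=\min\{v(s),v(t)\}$,
$$v_*\ge \frac1L,\qquad \frac1L\le|r|\le1-\frac1L,\qquad \frac{\tau^2|r|}{(1-|r|)v_*}\le1-\frac1L .$$

Condition 2 holds, for suitable $L$, for any fixed number $\ge2$ of i.i.d. times with a bounded density. The last part of condition 4 says that $|r|$ stays below the reliability ratio $v_*/(v_*+\tau^2)$. If $\tau=0$, $\sigma>0$ and $\min_tR(t,t)>0$, then small squares along the diagonal satisfy condition 4 for suitable $L$.

### 2.2 Formulation of the Testing Problem

Let $\bar\mu=\sum_k\pi_k\mu_k$. We measure the separation between subtypes by
$$\delta(t)^2=\sum_k\pi_k\{\mu_k(t)-\bar\mu(t)\}^2,\qquad \|\delta\|_{2K}=\Big(\int_0^1\delta^{2K}\Big)^{1/(2K)},$$
and test
$$H_0:\mu_1=\dots=\mu_K\qquad\text{versus}\qquad H_1(\rho):\|\delta\|_{2K}\ge\rho .$$
Under $H_1(\rho)$ the means need not all be distinct. The null hypothesis of Zhu, Gai and Zhang (2024) also says that all subjects share one mean, since their two clusters partition the sample and each has a common mean.

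## 3 Subtype Detection from Pairs of Visits

### 3.1 The Log Pair Correlation

Let $f_t$ be the density of $V_i(t)$, and let $f_{st}$ be the joint density of the values at two opportunities with times $s,t$. Let $\nu_1(s,t,z)$ be the intensity of ordered pairs of recorded visits of one subject, with times $(s,t)$ and $V$-values $z$. Let $\nu_0(s,t,z)$ be the corresponding intensity when the visits come from two different subjects.

**Lemma 1 (Cancellation).** *On $\mathcal D$ we have $\nu_1=e^{\ell_{st}}\nu_0$, where*
$$\ell_{st}(x,y)=b(s,t)+\log f_{st}(x,y)-\log f_s(x)-\log f_t(y).$$
*Moreover, $\nu_0,\nu_1\le C$ and $\int_{[-C,C]^2}\nu_0(s,t,z)\,dz\ge c$.*

*Proof.* See Appendix B.1.

The function $\ell_{st}$ does not involve $p$. To describe it we fix a norm. Put $\beta=\min\{L^2,(1-1/L)/\tau^2\}$. Since $\beta\tau^2<1$, we can choose $\lambda>\beta/2$ with $(\lambda+\beta/2)\tau^2<1$. Define
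$$w(z)=e^{-\lambda|z|^2/2},\qquad \lambda_0=(\lambda-\beta/2)/8,\qquad \gamma(dz)=e^{-\lambda_0|z|^2}dz .$$
For functions of $z$, $\|\cdot\|$ denotes the $L^2(\gamma)$ norm.

Fix $(s,t)\in\mathcal D$. Let $\Sigma$ have diagonal entries $v(s),v(t)$ and off-diagonal entry $R(s,t)$, and put $A=\operatorname{diag}(\Sigma)^{-1}-\Sigma^{-1}$. Let $\theta=(\theta^s,\theta^t)$ take the value
$$\theta_k=(\mu_k(s)-\bar\mu(s),\ \mu_k(t)-\bar\mu(t))$$
with probability $\pi_k$. Then $d=d(s,t)=\max_k|\theta_k|$ is comparable to $\delta(s)+\delta(t)$. Define the homogeneous polynomials
$$Q_j(z)=\frac1{j!}\Big\{\kappa_j(\theta^\top\Sigma^{-1}z)-\kappa_j\big(\theta^sx/v(s)\big)-\kappa_j\big(\theta^ty/v(t)\big)\Big\}$$
and the linear functional
$$D_A(P)=P^{(2K)}(A_{12},-A_{11})+P^{(2K)}(-A_{22},A_{12}).$$

**Lemma 2 (Structure of $\ell=\ell_{st}$).**

*(I) We have $\|A\|_{\rm op}\le\beta$. There are a quadratic $\ell^0$, with Hessian $A$ and coefficients bounded by $C$, and a polynomial $P\in\mathcal P_{2K}$ such that*
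$$\|\ell-\ell^0\|\le Cd,\qquad\|\ell-P\|\le Cd^{2K+1},\qquad\|P^{(j)}-Q_j\|\le Cd^{j+1}\quad(3\le j\le2K).$$

*(II) $D_A(Q_{2K})\ge c\,d^{2K}-C\sum_{j=3}^{2K-1}\|Q_j\|\,d^{2K-j}$.*

*(III) $\inf_{q\in\mathcal P_2}\|\ell-q\|\ge c\,d^{2K}$.*

*Proof.* See Appendix B.2.

Thus $\ell_{st}$ is quadratic exactly when the subtype means agree at both $s$ and $t$. By (II), weak subtypes produce either a visible term of degree between $3$ and $2K-1$, or a term of degree $2K$ with a known sign.

### 3.2 Moment Equations

Let $\Theta$ be the set of $q\in\mathcal P_2$ with $\|\nabla^2q\|_{\rm op}\le\beta$ and $|q(0)|,|\nabla q(0)|\le C_\Theta$, where $C_\Theta$ is large enough that $\Theta$ contains every $\ell^0$. Then
$$w\,e^{\pm q/2}\le Ce^{-2\lambda_0|z|^2}\qquad(q\in\Theta).\tag{1}$$
For a square $I\subset\mathcal D$ of side $h$ and polynomials $\psi,\psi'$, define
$$M_I(q)[\psi]=h^{-2}\int_I\!\int\psi\,w\,\big(e^{-q/2}\nu_1-e^{q/2}\nu_0\big),\qquad G_I(q)[\psi,\psi']=h^{-2}\int_I\!\int\psi\psi'\,w\,e^{q/2}\nu_0 .$$
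Using the inner product of $L^2(\gamma)$, we regard $G_I(q)$ as an operator on $\mathcal P_{2K}$. Whenever such an operator acts on $M_I(q)$, we regard $M_I(q)$ as an element of $\mathcal P_{2K}$. For an integer $J$, put
$$|M_I(q)|_J=\sup\{M_I(q)[\psi]:\psi\in\mathcal P_J,\ \|\psi\|\le1\}.$$

**Lemma 3 (Stability).** *There are $J$ and $c_G>0$, depending only on $(K,L,\tau)$, such that for all such $I$, all $(s,t)\in I$ and all $q\in\Theta$,*
$$c\|\ell_{st}-q\|-Ch\le|M_I(q)|_J\le C\|\ell_{st}-q\|+Ch,\qquad G_I(q)\succeq c_G\,\mathrm{Id}.$$

*Proof.* See Appendix B.3.

### 3.3 Estimation of the Moments

Take a fold of $m\ge2$ subjects and a function $F(s,t,z)$, evaluated at recorded times and $W$-values.

- For each subject, sum $F$ over ordered pairs of distinct visits. Let $\hat\nu_1F$ be the average over subjects.
- For each ordered pair of distinct subjects, sum $F$ over pairs consisting of a visit of the first and a visit of the second. Let $\hat\nu_0F$ be the average over pairs of subjects.

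Let $\mathcal T$ multiply the Fourier transform in $z$, at frequency $u$, by $e^{\tau^2|u|^2/2}$. This operator removes the assay noise. Define
$$\hat M_I(q)[\psi]=h^{-2}\big\{\hat\nu_1\big(1_I\mathcal T(\psi we^{-q/2})\big)-\hat\nu_0\big(1_I\mathcal T(\psi we^{q/2})\big)\big\},$$
$$\tilde G_I(q)[\psi,\psi']=h^{-2}\,\hat\nu_0\big(1_I\mathcal T(\psi\psi'we^{q/2})\big).$$

**Lemma 4 (Sampling errors).**

*(I) For each polynomial $\psi$, the function $\mathcal T(\psi we^{\pm q/2})$ and each of its derivatives in $q$ are bounded uniformly in $z$ and $q\in\Theta$. The estimators $\hat M_I(q)$ and $\tilde G_I(q)$ are unbiased.*

*(II) If $|F(s,t,z)|\le\chi(s,t)$, then $\operatorname{Var}(\hat\nu_1F)+\operatorname{Var}(\hat\nu_0F)\le Cm^{-1}\int\chi^2$.*

*(III) $\mathbb E\sup_{q\in\Theta}|\hat M_I(q)-M_I(q)|_J^2\le C/(mh^2)$. If $mh\ge1$, then $\mathbb E\|\tilde G_I(q)-G_I(q)\|_F^2\le C/(mh)$ for each $q\in\Theta$.*

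*Proof.* See Appendix B.4.

### 3.4 Overall Procedure

The basic test uses three disjoint folds of $m$ subjects. Let $h_0,h_1,h_2$ be the largest powers of $1/2$ not exceeding $m^{-1/(4K)}$, $m^{-1/4}$ and $m^{-1/2}$. For large $m$, partition $\mathcal D$ into nested dyadic *blocks*, *cells* and *subcells* with these respective sides. Quantities indexed by squares are viewed as step functions on $\mathcal D$. The operator $\mathcal A$ averages over blocks.

**Algorithm 1 (Basic test).**

- **Step I: Quadratic fit (fold 1).** On each cell $I$, let $\hat q$ be a measurable minimizer of $|\hat M_I(q)|_J$ over $\Theta$. Set $\hat A=\nabla^2\hat q$ and $T_0=\int_{\mathcal D}|\hat M_I(\hat q)|_J^2$.
- **Step II: Gram matrices (fold 2).** On each subcell $I'$, obtain $\hat G$ from $\tilde G_{I'}(\hat q)$ by raising all eigenvalues below $c_G$ to $c_G$.
- **Step III: Correction (fold 3).** On each subcell, set $\hat P=\hat G^{-1}\hat M_{I'}(\hat q)\in\mathcal P_{2K}$. Compute
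$$T_1=\Big(\sum_{j=3}^{2K-1}\int_{\mathcal D}\|\mathcal A\hat P^{(j)}\|^2\Big)^{1/2},\qquad T_2=\int_{\mathcal D}D_{\hat A}(\hat P).$$
- **Step IV: Decision.** Reject if $\max\{T_0,\,h_0T_1,\,T_2\}>C_0m^{-1/2}$.

PACT at level $\varepsilon$ orders the subjects at random and forms $N=\lceil8\log(1/\varepsilon)\rceil$ disjoint groups of $3m$ subjects, where $m=\lfloor n/(3N)\rfloor$. It rejects if the basic test rejects in more than half of the groups. If $m<m_0$, it does not reject. The constants $C_0$ and $m_0$ depend only on $(K,L,\tau,\mathcal D)$ and are chosen in Appendix A.1.

## 4 Theoretical Guarantees

Our main result bounds both errors uniformly over the recording mechanism.

**Theorem 4.1 (Type-I error and power).** *There is $C=C(K,L,\tau,\mathcal D)$ such that the following holds for all $n$, all $\varepsilon\in(0,1/2]$ and every model satisfying Assumptions 1 and 2. Under $H_0$, PACT rejects with probability at most $\varepsilon$. If*
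$$\|\delta\|_{2K}\ge C\Big(\frac{\log(1/\varepsilon)}n\Big)^{1/(4K)},$$
*it rejects with probability at least $1-\varepsilon$.*

*Proof.* See Appendix A.1.

**Theorem 4.2 (Lower bound).** *There are $L_0(K,\tau)$ and $c_K>0$ with the following property. Let $L\ge L_0$ and $e^{-n}\le\varepsilon\le1/8$. Then Assumptions 1 and 2 admit a null model and an alternative with*
$$\|\delta\|_{2K}=c_K\Big(\frac{\log(1/\varepsilon)}n\Big)^{1/(4K)}$$
*such that every test errs with probability greater than $\varepsilon$ under one of them. Both models have $p\equiv1$, and the conclusion persists if all curves $\mu_{g_i}+Z_i$ are revealed.*

*Proof.* See Appendix A.2.

For two subtypes and fixed $\varepsilon\le1/8$, the minimax separation is therefore of order $n^{-1/8}$.

We next condition on the output of a clustering algorithm. Let $\mathcal C$ be a possibly randomized rule that splits the subjects into two nonempty clusters. We call it *equivariant* if permuting the subjects permutes its output in distribution. Let $S$ be the size of its smaller cluster.

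**Theorem 4.3 (Selective errors).** *Suppose Assumptions 1 and 2 hold, $n\ge2$, $\mathcal C$ is equivariant and $\alpha,\eta\in(0,1)$. Run PACT on the same data with $\varepsilon=\alpha\eta/n$. Under $H_0$,*
$$\mathbb P\big(\text{reject}\mid\mathcal C=\{\mathcal C_1,\mathcal C_2\}\big)\le\alpha$$
*for all partitions outside a model-dependent set of total probability at most $\eta$. The same statement holds for the conditional type-II error if $\|\delta\|_{2K}\ge C\{\log(n/(\alpha\eta))/n\}^{1/(4K)}$.*

*No partition is exceptional if, independently with probability $\eta$, the output of $\mathcal C$ is replaced by a partition with uniformly random $S$ and uniformly random membership.*

*Proof.* See Appendix A.3.

The last result shows why we need pairs of visits, and why recording cannot depend freely on both the past and the present.

**Proposition 4.4 (Mimicry).** *Take any mixture as in Assumption 1 that satisfies Assumption 2(1) and has $\sigma>0$.*

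*(I) After $p$ is multiplied by a small constant, the intensity of single recorded visits $(t,W_i(t))$ equals that of a null model. With at most one opportunity per subject, the two models give the same law of the data.*

*(II) Let $\tau=0$, and let there be two i.i.d. uniform opportunities. Allow the later recording decision to depend also on the earlier record. Then some null model gives the same law of the data as the mixture observed with value-independent dropout, under which both visits are kept with positive probability.*

*Proof.* See Appendix A.4.

## 5 Discussions

Value-dependent recording can imitate subtypes in the distribution of single readings. Under our assumptions it cannot imitate them in the pair correlation, which retains enough information to attain the complete-data rate.

The upper bound uses the visit model only through Lemma 1 and the moment bounds on the recorded times. Conditioning on a nonempty record, an event of probability at least $c$, preserves these properties and shifts $b$ by a bounded constant. Theorem 4.1 therefore also holds, with larger constants, when subjects with no visits are absent from the database.

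Several limitations remain. The constants $J$, $c_G$, $C_0$ and $m_0$ come partly from compactness arguments, so PACT needs a practical calibration before it can be applied, and we report no numerical study. The null hypothesis is Gaussian, so other departures from it can also cause rejection. A rejection does not certify the particular partition found by an algorithm. Feedback from recorded values to later visits is not covered.

We also do not know the optimal rate when $\tau$ is unknown, or when the correlation exceeds the reliability ratio at every pair of times.

## Appendix A: Proof of Main Theorems

### A.1 Proof of Theorem 4.1

We first analyze the basic test. Integrals without a domain are over $\mathcal D$.

**A good event.** On each cell $I$, let $\zeta=\sup_q|\hat M_I(q)-M_I(q)|_J$, computed from fold 1. On each subcell $I'$, put $G=G_{I'}(\hat q)$ and $P_*=\hat G^{-1}M_{I'}(\hat q)$. Then $P_*$ is the conditional mean of $\hat P$ given folds 1 and 2. Put $T_2^*=\int D_{\hat A}(P_*)$.

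Raising eigenvalues to $c_G$ is the Frobenius projection onto a convex set that contains $G$. Hence Lemma 4(III) gives
$$\mathbb E\zeta^2\le\frac C{mh_1^2}\le Cm^{-1/2},\qquad\mathbb E\|\hat G-G\|_F^2\le\frac C{mh_2}\le Cm^{-1/2}.$$

Now condition on folds 1 and 2, and recall that $\|\hat G^{-1}\|_{\rm op}\le1/c_G$. On a given block, each coordinate of $\mathcal A\hat P$ has the form $\hat\nu_1F_1-\hat\nu_0F_0$, where $|F_0|$ and $|F_1|$ are at most $Ch_0^{-2}$ times the indicator of the block. By Lemma 4(II), its variance is at most $C/(mh_0^2)$. In the same way, $T_2$ has conditional variance at most $C/m$.

Note that $m^{-1/2}\asymp h_0^{2K}$. By Markov's inequality, under every model there is an event $\mathcal E$ of probability at least $3/4$ on which
$$\int\zeta^2+\int\|\hat G-G\|_F^2+h_0\Big(\int\|\mathcal A(\hat P-P_*)\|^2\Big)^{1/2}+|T_2-T_2^*|\le Ch_0^{2K}.\tag{2}$$

**The bias.** Define on $\mathcal D$
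$$\Delta=\|\ell_{st}-\hat q\|,\qquad B=\Delta^2+\|\hat G-G\|_F^2+h_2 .$$
Lemma 3 gives $\Delta\le C(|\hat M_I(\hat q)|_J+\zeta+h_1)$. Therefore, on $\mathcal E$,
$$\int B\le C(T_0+h_0^{2K}).\tag{3}$$

Fix $(s,t)$ in a subcell $I'$, and let $P$ be the polynomial of Lemma 2 at $(s,t)$. For $(s',t')\in I'$, put $F=\ell_{s't'}-\hat q$. By Lemma 1,
$$M_{I'}(\hat q)[\psi]=h_2^{-2}\int_{I'}\!\int\psi\,(e^F-1)\,we^{\hat q/2}\nu_0 .$$
Take $\psi\in\mathcal P_{2K}$ with $\|\psi\|\le1$, and make two replacements.

First replace $e^F-1$ by $F$. We have $|e^F-1-F|\le F^2\max(1,e^F)$. By (1) and Lemma 1,
$$\max(1,e^F)\,we^{\hat q/2}\nu_0=\max\big(we^{\hat q/2}\nu_0,\ we^{-\hat q/2}\nu_1\big)\le Ce^{-2\lambda_0|z|^2}.\tag{4}$$
Since $|\psi|e^{-\lambda_0|z|^2}\le C$, the error is at most $C\sup_{I'}\|F\|^2$. By the Lipschitz bound (8) in Appendix B.1, this is at most $C(\Delta^2+h_2^2)$.

Next replace $F$ by $P-\hat q$. By (8) and Lemma 2(I), the error is at most $C(h_2+d^{2K+1})$. Consequently
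$$M_{I'}(\hat q)=G(P-\hat q)+O(\Delta^2+h_2+d^{2K+1}).$$

Now write
$$P_*-(P-\hat q)=\hat G^{-1}\{M_{I'}(\hat q)-G(P-\hat q)\}+\hat G^{-1}(G-\hat G)(P-\hat q).$$
Since $\|P-\hat q\|\le\Delta+Cd^{2K+1}$ and $d\le C$, the right side is $O(B+d^{2K+1})$. As $\hat q$ is quadratic, Lemma 2(I) yields
$$\|P_*^{(j)}-Q_j\|\le C(B+d^{j+1}),\qquad3\le j\le2K.\tag{5}$$
Also $\|\hat A-A\|_F\le C\|\hat q-\ell^0\|\le C(\Delta+d)$ and $\|Q_{2K}\|\le Cd^{2K}$. Using $\Delta d^{2K}\le\Delta^2+d^{4K}$, we obtain
$$|D_{\hat A}(P_*)-D_A(Q_{2K})|\le C(B+d^{2K+1}).\tag{6}$$

**The null hypothesis.** Here $d=0$, $Q_j=0$ and $\ell_{st}\in\Theta$. Taking $q=\ell_{st}$ in Lemma 3 shows that $|\hat M_I(\hat q)|_J\le\zeta+Ch_1$. So on $\mathcal E$ we have $T_0\le Ch_0^{2K}$, and $\int B\le Ch_0^{2K}$ by (3). Then (2) and (6) give $T_2\le Ch_0^{2K}$.

A function that is constant on blocks has $L^2(\mathcal D)$ norm at most $h_0^{-1}$ times its $L^1(\mathcal D)$ norm. Hence (2) and (5) give $h_0T_1\le Ch_0^{2K}$.

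Fix $C_0$ large enough that the basic test accepts on $\mathcal E$ under every null model.

**The alternative.** Suppose that $\mathcal E$ occurs and the basic test accepts. We show that $\rho=(\int d^{2K})^{1/(2K)}$ is at most $Ch_0$. We may assume $\rho\ge h_0$.

By (3), $\int B\le Ch_0^{2K}$. Lemma 2(III) then gives $\int d^{4K}\le Ch_0^{2K}$. Because $d$ is bounded and Lipschitz, $\int d^{4K}\ge c(\sup_{\mathcal D}d)^{4K+2}$.

Let $\bar d$ be the blockwise maximum of $d$, so that $d\le\bar d\le d+Ch_0$. It follows that
$$\int\bar d^{\,2K}\le C\rho^{2K},\qquad\sup_{\mathcal D}\bar d\le o_m,$$
where $o_m\to0$ is a sequence that does not depend on the model.

The polynomial $Q_j$ is homogeneous of degree $j$ in $(\theta_1,\dots,\theta_K)$, with coefficients that are bounded and Lipschitz in $(s,t)$. Its oscillation on a block is therefore at most $Ch_0\bar d^{\,j-1}$. Together with (5), this gives
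$$\|Q_j\|\le\|\mathcal AP_*^{(j)}\|+C\big(\mathcal AB+\bar d^{\,j+1}+h_0\bar d^{\,j-1}\big).$$
For $3\le j\le2K-1$, acceptance and (2) give $(\int\|\mathcal AP_*^{(j)}\|^2)^{1/2}\le Ch_0^{2K-1}$. For these $j$ we also have $d^{2K-j}\le Cd$. Hölder's inequality now yields
$$\int\|Q_j\|\,d^{2K-j}\le C\big(h_0^{2K-1}\rho+h_0^{2K}+o_m\rho^{2K}+h_0\rho^{2K-1}\big).\tag{7}$$

On the other hand, acceptance, (2) and (6) give
$$\int D_A(Q_{2K})\le C(h_0^{2K}+o_m\rho^{2K}).$$
Integrate Lemma 2(II), insert (7), and use $h_0\le\rho$. We obtain
$$c\rho^{2K}\le Ch_0\rho^{2K-1}+Co_m\rho^{2K}.$$
Choose $m_0$ so that, for $m\ge m_0$, the partitions exist and $Co_m\le c/2$. Then $\rho\le Ch_0$, as claimed.

The covering property of $\mathcal D$ gives $\|\delta\|_{2K}\le C\rho$. Hence the basic test rejects on $\mathcal E$ whenever $\|\delta\|_{2K}\ge Cm^{-1/(4K)}$ with $C$ large enough.

**Majority vote.** Both errors of the basic test are at most $1/4$. By Hoeffding's inequality, the majority errs with probability at most $e^{-N/8}\le\varepsilon$. If $m\ge m_0$, then $m\ge cn/\log(1/\varepsilon)$, which gives the stated separation.

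If $m<m_0$, the test never rejects. In this case $\log(1/\varepsilon)/n\ge c$. Since $\delta\le L$, the power statement is vacuous for $C$ large enough. ∎

### A.2 Proof of Theorem 4.2

Let $x_k$ and $\pi_k$ be the nodes and weights of the $K$-point Gauss quadrature for $\mathcal N(0,1)$. Its moments $m_j$ equal the standard normal moments $m_j'$ for $j<2K$.

Take two i.i.d. uniform opportunities, $p\equiv1$ and $\sigma^2=1+2\tau^2$. For $\rho\le1/2$, compare
$$\text{null: }\ \mu_k\equiv0,\ R\equiv1+\rho^2,\qquad\qquad\text{alternative: }\ \mu_k\equiv\rho x_k,\ R\equiv1.$$
In both models $\tau^2r/\{(1-r)v_*\}\le\tau^2/\sigma^2\le1/2$, so Assumption 2 holds for $L\ge L_0(K,\tau)$. The alternative has $\delta\equiv\rho$.

Each latent curve is a random constant, with density $f_0$ under the null and $f_1$ under the alternative. Given the curves, the records have the same law in both models. It therefore suffices to consider tests that observe the curves.

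Let $\phi$ be the standard normal density. We have $f_0\ge\phi/\sqrt{1+\rho^2}$, $(m_j')^2\le j!$ and $m_j^2\le j!\,e^{\max_kx_k^2}$. The Hermite expansion of $(f_1-f_0)/\phi$ gives
$$\mathrm{KL}(f_1,f_0)\le\int\frac{(f_1-f_0)^2}{f_0}\le2\sum_{j\ge2K}\frac{\rho^{2j}(m_j-m_j')^2}{j!}\le C_K\rho^{4K}.$$
By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12\exp\{-n\,\mathrm{KL}(f_1,f_0)\}$. Take $\rho=c_K(\log(1/\varepsilon)/n)^{1/(4K)}$ with $c_K\le1/2$ and $C_Kc_K^{4K}\le1/4$. The sum is then at least $\frac12\varepsilon^{1/4}$, which exceeds $2\varepsilon$. ∎

### A.3 Proof of Theorem 4.3

The subjects are i.i.d., $\mathcal C$ is equivariant, and PACT uses a random ordering. Hence the probabilities of $\{\mathcal C=\{\mathcal C_1,\mathcal C_2\}\}$ and of its intersection with the error event depend only on $s=\min(|\mathcal C_1|,|\mathcal C_2|)$. By Theorem 4.1,
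$$\mathbb P(\text{error}\mid\mathcal C=\{\mathcal C_1,\mathcal C_2\})=\mathbb P(\text{error}\mid S=s)\le\frac{\alpha\eta/n}{\mathbb P(S=s)} .$$
This is at most $\alpha$ unless $\mathbb P(S=s)<\eta/n$. Such values of $s$ have total probability at most $\eta$.

The randomized rule is also equivariant. It gives every possible value of $s$ probability at least $\eta/n$. ∎

### A.4 Proof of Proposition 4.4

Take the null model with mean zero, covariance $2R$, and $2\sigma^2$ in place of $\sigma^2$. Denote its densities by $f^0$. Doubling the covariance preserves regression slopes and doubles marginal and conditional variances. The original variances are at least $\sigma^2$, and the means and slopes are bounded. So there is $\Gamma\ge1$ such that, for all times and values,
$$f_t(x)\le\Gamma f_t^0(x),\qquad f_{st}(y\mid x)\le\Gamma f^0_{st}(y\mid x).$$

**(I)** The null model with recording probability $pf_t/(\Gamma f_t^0)$ has the same single-visit intensity as the mixture with recording probability $p/\Gamma$. With at most one opportunity, this intensity determines the law of the record.

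**(II)** Let $s<t$ be the opportunities. Under the null, record the first with probability $f_s(x)/\{\Gamma f_s^0(x)\}$. If it is recorded, record the second with probability $f_{st}(y\mid x)/\{\Gamma f_{st}^0(y\mid x)\}$. Otherwise record nothing.

Records with two visits then have density $\Gamma^{-2}f_{st}$, and records with one visit have density $(\Gamma^{-1}-\Gamma^{-2})f_s$. This is the law of the mixture under value-independent dropout. ∎

## Appendix B: Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

The opportunities are independent of the values, and the recording decisions are conditionally independent. Therefore
$$\nu_1=a_2(s,t)\,p(s,x)\,p(t,y)\,f_{st}(x,y),\qquad\nu_0=a_1(s)p(s,x)f_s(x)\cdot a_1(t)p(t,y)f_t(y).$$
This proves the identity. The eigenvalues of $\Sigma$ lie in $[c,C]$, so both intensities are bounded. The $f_t$ have uniformly Gaussian tails, so Assumption 2(3) gives $\int_{-C}^Ca_1(t)p(t,x)f_t(x)\,dx\ge1/(2L)$. ∎

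We record one further fact. The function $\ell_{st}$ depends on $(s,t)$ only through
$$\vartheta=\big(b,\Sigma,(\pi_k,\mu_k(s),\mu_k(t))_{k\le K}\big).$$
This parameter lies in the compact set $\mathcal K$ defined by the pointwise bounds of Assumption 2. Differentiating the Gaussian mixture densities gives $|\ell|+|\nabla_\vartheta\ell|\le C(1+|z|^2)$ on $\mathcal K$. Thus $\vartheta\mapsto\ell$ is continuous into $L^2(\gamma)$, and within any square of side $h$ contained in $\mathcal D$,
$$\|\ell_{st}-\ell_{s't'}\|\le Ch.\tag{8}$$

### B.2 Proof of Lemma 2

The argument applies to every $\vartheta\in\mathcal K$.

**Proof of (I).** The matrix $\operatorname{diag}(\Sigma)^{1/2}A\operatorname{diag}(\Sigma)^{1/2}$ has eigenvalues $r/(1+r)$ and $-r/(1-r)$. Hence $\|A\|_{\rm op}\le|r|/\{(1-|r|)v_*\}\le\beta$.

Put $\bar z=(\bar\mu(s),\bar\mu(t))$, and let $\ell^0$ be the value of $\ell$ when every $\theta_k$ is replaced by zero. It is a quadratic with Hessian $A$ and bounded coefficients. Define
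$$\Lambda(u)=\log\mathbb E\exp\big\{u\,\theta^\top\Sigma^{-1}(z-\bar z)-\tfrac12u^2\,\theta^\top\Sigma^{-1}\theta\big\},$$
and define $\Lambda_s$ and $\Lambda_t$ in the same way for the two marginals. Then
$$\ell=\ell^0+\Lambda(1)-\Lambda_s(1)-\Lambda_t(1).\tag{9}$$

For $u\in[0,1]$, the first $u$-derivative of the exponent is $O(d(1+|z|))$, the second is $O(d^2)$, and the rest vanish. The $i$th derivative of $\Lambda$ is a polynomial in tilted expectations of products of these derivatives, and each term has total order $i$. It is therefore $O(d^i(1+|z|)^i)$.

At $u=0$, this derivative is a polynomial in $z$ of degree at most $i$, with coefficients $O(d^i)$. Its part of degree $i$ is $\kappa_i(\theta^\top\Sigma^{-1}z)$. The analogous statements hold for $\Lambda_s$ and $\Lambda_t$.

Obtain $P$ from (9) by replacing the three functions with their Taylor polynomials of order $2K$ at zero. All three bounds follow.

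**Proof of (II).** At $z=\Sigma e_1=(v(s),R(s,t))$, the first two terms of $Q_j$ cancel. Thus
$$Q_j(\Sigma e_1)=-\frac1{j!}\Big(\frac{R(s,t)}{v(t)}\Big)^j\kappa_j(\theta^t).$$
Direct calculation gives $(A_{12},-A_{11})=\{A_{12}/v(s)\}\Sigma e_1$. Both $|A_{12}|$ and $|R(s,t)|$ lie in $[c,C]$. Consequently
$$|\kappa_j(\theta^t)|\le C\|Q_j\|,\qquad Q_{2K}(A_{12},-A_{11})=-c_\vartheta\,\kappa_{2K}(\theta^t)\quad\text{with }c_\vartheta\in[c,C].\tag{10}$$

Let $U(x)=\prod_{k=1}^K(x-\theta_k^t)$ and $X\sim\mathcal N(0,\delta(t)^2)$. Then $\mathbb E\,U(\theta^t)^2=0$. Since $U$ is monic, its Hermite expansion gives $\mathbb E\,U(X)^2\ge K!\,\delta(t)^{2K}$.

The coefficient of $x^i$ in $U^2$ is $O(d^{2K-i})$. The first two cumulants of $\theta^t$ and $X$ agree, and the higher cumulants of $X$ vanish. The moment–cumulant formula therefore gives
$$\mathbb E\,U(\theta^t)^2-\mathbb E\,U(X)^2=\kappa_{2K}(\theta^t)+O\Big(\sum_{j=3}^{2K-1}|\kappa_j(\theta^t)|\,d^{2K-j}\Big).$$
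Combining this with (10),
$$Q_{2K}(A_{12},-A_{11})\ge c\,\delta(t)^{2K}-C\sum_{j=3}^{2K-1}\|Q_j\|\,d^{2K-j}.$$
Add the same inequality with $s$ and $t$ exchanged. Since $\pi_k\ge1/L$, we have $d^2\le L\{\delta(s)^2+\delta(t)^2\}$, and (II) follows.

**Proof of (III).** By (II), some $j\in\{3,\dots,2K\}$ satisfies $\|Q_j\|\ge cd^j$. If $d$ is at most a small constant $d_0$, then (I) gives $\|P^{(j)}\|\ge cd^{2K}$. So $P$ is at distance at least $cd^{2K}$ from $\mathcal P_2$. Since $\|\ell-P\|\le Cd^{2K+1}$, the same holds for $\ell$ after decreasing $d_0$.

For $d\ge d_0$, compactness of $\mathcal K$ reduces the claim to showing that $\ell\notin\mathcal P_2$. By symmetry, assume $\delta(t)>0$. On the line $z=\bar z+u\Sigma e_1$, $u\in\mathbb R$, both $\Lambda(1)$ and $\Lambda_s(1)$ equal $\max_ku\theta_k^s+O(1)$. By (9),
$$\ell-\ell^0=-\max_k\Big\{u\,\frac{R(s,t)}{v(t)}\,\theta_k^t\Big\}+O(1).$$
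This function has different finite asymptotic slopes as $u\to+\infty$ and $u\to-\infty$. It is therefore not a polynomial. ∎

### B.3 Proof of Lemma 3

**A compact family.** Let $\mathcal F$ consist of the unit sphere of $\mathcal P_{2K}$ and all functions $(\ell-q)/\|\ell-q\|$ with $\vartheta\in\mathcal K$, $q\in\mathcal P_2$ and $\ell\ne q$. We claim that its closure in $L^2(\gamma)$ is compact and consists of nonzero real-analytic functions.

Take a sequence $F_i=(\ell_i-q_i)/\|\ell_i-q_i\|$, and pass to a subsequence along which $\vartheta_i$ converges.

- If $d_i\to0$, Lemma 2(I) and (III) show that $F_i$ is within $Cd_i$ of $\mathcal P_{2K}$. A subsequence converges to a polynomial of norm one.
- Otherwise, the scalars $1/\|\ell_i-q_i\|$ are eventually bounded by Lemma 2(III), and $\ell_i$ converges to some $\ell$. The quadratics $q_i/\|\ell_i-q_i\|$ are then bounded as well. A subsequence of $F_i$ converges to a multiple of $\ell$ plus a quadratic, which is analytic and has norm one.

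This proves the claim.

Fix constants $c',C'>0$, and consider weights $\omega$ with $0\le\omega\le C'$ and $\int\omega\,d\gamma\ge c'$. They form a weak-* compact subset of $L^\infty(\gamma)$. The map $F\mapsto F^2$ is continuous from $L^2(\gamma)$ to $L^1(\gamma)$. Hence $\int F^2\omega\,d\gamma$ attains its minimum over these weights and $F\in\overline{\mathcal F}$. A nonzero analytic function vanishes only on a null set, so
$$\int F^2\omega\,d\gamma\ge c_1>0.\tag{11}$$

Let $\Pi_J$ be the orthogonal projection onto $\mathcal P_J$. Polynomials are dense in $L^2(\gamma)$, so by compactness there is $J$ such that
$$\|F-\Pi_JF\|\le c_1/(2C')\qquad(F\in\mathcal F).\tag{12}$$

**The moment bounds.** For $(s',t')\in I$, put $F'=\ell_{s't'}-q$ and
$$\omega_{s't'}=e^{\lambda_0|z|^2}\,we^{q/2}\nu_0\,\frac{e^{F'}-1}{F'},$$
where the last factor equals one if $F'=0$. This factor lies in $(0,\max(1,e^{F'})]$, so $0\le\omega_{s't'}\le C'$ as in (4). On the box of Lemma 1, $F'$ and $q$ are bounded, so $\int\omega_{s't'}\,d\gamma\ge c'$. These two constants do not depend on $J$.

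Let $\omega$ be the average of $\omega_{s't'}$ over $I$, and put $F=\ell_{st}-q$. By (8),
$$M_I(q)[\psi]=\int\psi F\omega\,d\gamma+O(h\|\psi\|).$$
The upper bound follows from the Cauchy–Schwarz inequality. For the lower bound, assume $F\ne0$ and take $\psi=\Pi_JF/\|F\|$. By (11) and (12), the integral is at least $c_1\|F\|/2$.

Finally, $G_I(q)[\psi,\psi]=\int\psi^2\tilde\omega\,d\gamma$, where $\tilde\omega$ is the average of $e^{\lambda_0|z|^2}we^{q/2}\nu_0$ over $I$. This weight satisfies bounds of the same kind. Applying (11) on the unit sphere of $\mathcal P_{2K}$ gives $c_G$. ∎

### B.4 Proof of Lemma 4

**Proof of (I).** The function $\Psi=\psi we^{\pm q/2}$ is a polynomial times a Gaussian whose precision matrix has eigenvalues in $[\lambda-\beta/2,\lambda+\beta/2]$. Uniformly in $q\in\Theta$, its Fourier transform is bounded by a polynomial in $|u|$ times $\exp\{-|u|^2/(2\lambda+\beta)\}$.

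Since $(\lambda+\beta/2)\tau^2<1$, this bound remains integrable after multiplication by $e^{\tau^2|u|^2/2}$. Hence $\mathcal T\Psi$ is bounded. Fourier inversion gives $\mathbb E\,\mathcal T\Psi(z+\tau\xi)=\Psi(z)$ for $\xi\sim\mathcal N(0,I_2)$. Differentiating in $q$ only changes the polynomial factor.

The assay errors are independent of the recording decisions, so the estimators are unbiased.

**Proof of (II).** The recorded times form a subset of $\Omega_i$. Expand the square of the sum of $\chi$ over ordered pairs of distinct points of $\Omega_i$, according to whether two, three or four distinct points occur. Since $a_2,a_3,a_4\le L$, the Cauchy–Schwarz inequality bounds each expectation by $C\int\chi^2$. This proves the bound for $\hat\nu_1F$.

The same expansion bounds the second moment of the sum over a pair of subjects by $C\int\chi^2$. The statistic $\hat\nu_0F$ is a U-statistic of order two, so its variance is at most $2/m$ times that second moment.

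**Proof of (III).** By (I) and (II), each coordinate of $\hat M_I(q)-M_I(q)$ has second moment at most $C/(mh^2)$. So does each of its derivatives in $q$ of order at most four. The set $\Theta$ is a convex body in $\mathbb R^6$, so the Sobolev embedding $H^4(\Theta)\subset C(\Theta)$ gives the first bound.

For the second bound, write $I=I_1\times I_2$, and let $N_i(I_k)$ count the opportunities of subject $i$ in $I_k$. Then $\mathbb EN_i(I_k)\le Ch$ and $\mathbb EN_i(I_k)^2\le Ch$.

Each entry of $h^2\tilde G_I(q)$ is a U-statistic whose kernel, before symmetrization, is bounded by $CN_i(I_1)N_{i'}(I_2)$. The kernel has second moment $O(h^2)$. Its conditional expectation given one subject has second moment $O(h^3)$. Hoeffding's variance formula gives
$$\mathbb E\|\tilde G_I(q)-G_I(q)\|_F^2\le Ch^{-4}\Big(\frac{h^3}m+\frac{h^2}{m^2}\Big)\le\frac C{mh}.\qquad∎$$
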